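# Convex Relaxations Cannot Escape the Curse of Dimensionality in Global Optimization of Gaussian Process Acquisition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic solvers certify the global optimum of a Gaussian process acquisition function by combining branching with convex relaxations. Their cost grows quickly with the dimension $d$, and better formulations have been proposed as the remedy. We prove that this remedy has a hard limit. Fix a squared exponential or Matérn kernel and any sufficiently dense design. Consider branch-and-bound with interval branching and inclusion-monotone semidefinite relaxations of order $r$, in which the observations enter only the objective. If $S$ leaves always suffice to certify a gap of $\varepsilon$, then $Sr^2\ge\varepsilon^{-d/8+O(1)}$. For linear or convex quadratic relaxations of size $\varepsilon^{-o(1)}$, we obtain $S\ge\varepsilon^{-d/2+O(1)}$, which is essentially the cost of grid search. No complexity assumption is used. The same argument shows that semidefinite $\varepsilon$-approximations of the quartic moment body have size $\varepsilon^{-\Theta(d)}$, a quantitative form of Scheiderer's theorem.

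## 1 INTRODUCTION

Expensive experiments in chemistry, engineering and machine learning are often planned by Bayesian optimization (BO). Each iteration fits a Gaussian process (GP) and minimizes an acquisition function, and the classical regret analysis assumes that this minimization is global (Srinivas et al., 2010).

Xie et al. (2025) meet this requirement with PK-MIQP, which replaces the kernel by a piecewise-linear function and solves a mixed-integer quadratic program by branch-and-bound (B&B). Their running times rise from about 2 seconds in one dimension to about 3,200 seconds in five. They suggest tighter formulations, cutting planes and branching rules as ways to scale further.

There is reason to hope for large gains. A grid needs about $\varepsilon^{-d/2}$ points to reach accuracy $\varepsilon$, but auxiliary variables can be exponentially more efficient than a grid. For example, the $d$-dimensional ball has a lifted linear approximation of size $O(d\log(1/\varepsilon))$ (Ben-Tal and Nemirovski, 2001). The acquisition function is analytic away from the data, so a similarly compact model might seem possible.

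We show that no such model exists, even with semidefinite constraints and a search tree chosen separately for each vector of observations. The contributions are:

1. A lower bound of $\varepsilon^{-\Omega(d)}$ for B&B with general semidefinite relaxations (Theorem 4.3(a)). A grid matches it up to the constant in the exponent.
2. A nearly sharp exponent, $d/2-O(1)$, for compact linear and convex quadratic relaxations (Theorem 4.3(b)). This bound applies from dimension three.
3. A trade-off between size and number of binary variables for mixed-integer semidefinite formulations (Corollary 5.1).
4. An explicit convex semialgebraic set whose semidefinite approximations need size polynomial in $1/\varepsilon$ (Corollary 5.2).

## 2 RELATED WORK

Schweidtmann et al. (2021) optimize trained GPs by spatial B&B, and Georgiou et al. (2025) study that solver inside BO. Tang et al. (2026) combine piecewise-linear and analytic bounds for the posterior mean. Kernel sums of squares give semidefinite methods with fast rates when the minimizers are isolated and nondegenerate (Rudi et al., 2025), and have been applied to BO (Ou and Dümbgen, 2026). These works develop particular formulations, whereas we bound a whole class of them.

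Existing negative results answer different questions. Wycoff (2026) proves NP-hardness of acquisition optimization for a spherical-linear model as the dimension grows. Analyses of the cluster problem count nodes for relaxations of a prescribed convergence order (Du and Kearfott, 1994; Wechsung et al., 2014). Lower bounds for arbitrary linear and semidefinite formulations of combinatorial problems (Braun et al., 2015; Lee et al., 2015) grow with the dimension, but not as $\varepsilon\to0$ in a fixed dimension.

The closest results concern exact representations. Scheiderer (2018) disproved the Helton–Nie conjecture by showing that certain moment bodies have no semidefinite lift. Fawzi (2021) gave a proof by Taylor expansion, and Fawzi (2019) ruled out second-order cone lifts of the $3\times3$ semidefinite cone. These theorems leave room for approximations of size polylogarithmic in $1/\varepsilon$. To our knowledge, no lower bound polynomial in $1/\varepsilon$ was known for semidefinite lifts of a fixed semialgebraic set.

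We borrow several tools. Lifts correspond to factorizations (Yannakakis, 1991; Gouveia et al., 2013), which can be rescaled to have bounded norm (Briët et al., 2015). Typical projections of a high-dimensional density are smooth (Peres and Schlag, 2000). Communication complexity supplies the device of conditioning on part of each input (Bar-Yossef et al., 2004), and related Fourier estimates for inner products (Hatami et al., 2020). Extracting a sum of squares from a lowest-order Taylor term follows Scheiderer and Fawzi. The new steps are to smooth both factors of a factorization at once, and to exclude smooth factorizations with an error threshold independent of the matrix order.

## 3 BACKGROUND

### 3.1 Gaussian Processes

Let $\mathcal X=[0,1]^d$. The kernel $k$ is squared exponential (SE), or Matérn with smoothness $\nu>0$, and has any fixed lengthscale and variance. For a design $x_1,\dots,x_N\in\mathcal X$, observations $y$ and noise variance $\lambda>0$, the posterior is

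$$\mu_y(x)=K_{xX}(K_{XX}+\lambda I)^{-1}y,\qquad \sigma^2(x)=k(0)-K_{xX}(K_{XX}+\lambda I)^{-1}K_{Xx}.$$

The *fill distance* of the design is $\max_{x\in\mathcal X}\min_i|x-x_i|$.

For the Matérn kernel, call an even integer $p\ge4$ *admissible* if $p<2\nu+d$. For the SE kernel, every even $p\ge4$ is admissible. When $d\ge4$, some $p\ge d-1$ is always admissible.

### 3.2 Bayesian Optimization

For a fixed $\beta\ge0$ we use the lower confidence bound

$$\alpha_y(x)=\mu_y(x)-\beta^{1/2}\sigma(x),\qquad \alpha_y^*=\min_{x\in\mathcal X}\alpha_y(x).$$

The observations range over a box $[-Y,Y]^N$. The kernel, dimension, design, $\lambda$ and $\beta$ stay fixed while the tolerance $\varepsilon$ tends to zero. Constants $c,C>0$ may depend on these fixed data, but never on $\varepsilon$ or on the size of a formulation.

### 3.3 Convex Relaxations and Branch-and-Bound

A *program of order $r$* computes

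$$\mathrm{LB}(y)=\inf\{c_y(V):V\in\mathcal K\cap\mathcal L\}.$$

Here $\mathcal K$ is the cone of positive semidefinite (PSD) matrices with a given block-diagonal structure and total order at most $r$, and $\mathcal L$ is an affine subspace. The objective $c_y$ is affine in $V$. Only $c_y$ depends on $y$, and it may do so arbitrarily.

The program is *quadratic* if all blocks have order at most two. Linear, convex quadratic and second-order cone programs can be written this way, with $O(n)$ blocks for a quadratic constraint in $n$ variables.

A point $x$ is *represented* if some feasible $V(x)$ satisfies

$$|c_y(V(x))-\alpha_y(x)|\le\varepsilon\quad\text{for all }y\in[-Y,Y]^N.$$

The slack allows the formulation to approximate the kernel.

A *scheme of order $r$* has $J$ branching variables $g_1,\dots,g_J$, which are arbitrary measurable functions on $\mathcal X$. A *node* is a product of intervals $I=I_1\times\dots\times I_J$, and its region is $\{x:g_j(x)\in I_j\text{ for all }j\}$. The scheme assigns to each node a program of order $r$ that represents every point of the region. We require inclusion monotonicity:

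$$I'\subseteq I\ \Longrightarrow\ \mathrm{LB}_{I'}(y)\ge \mathrm{LB}_I(y).$$

Some such condition is needed, since otherwise the endpoints of a node could encode $y$. The scheme may depend on $\varepsilon$, with $J$ fixed.

The scheme *certifies with $S$ leaves* if, for every $y\in[-Y,Y]^N$, there are at most $S$ nodes whose regions cover $\mathcal X$ and whose bounds are at least $\alpha_y^*-\varepsilon$. These nodes may be chosen with full knowledge of $y$ and of the optimum.

## 4 METHODOLOGY

### 4.1 Planting a valley in the acquisition function

We use two nonnegative forms $f$ of degree $q$ on $\mathbb R^m$.

* **Case (a):** $m=q=4$ and $f(t)=t_1^2t_2^2+t_2^2t_3^2+t_3^2t_1^2+t_4^4-4t_1t_2t_3t_4$. This form is nonnegative but is not a sum of squares (SOS) of polynomials (Choi and Lam, 1977).
* **Case (b):** $m=1$, $q=2$ and $f(t)=t^2$.

For $\theta=(A,b)$ in $\Theta=[1,2]^{m\times d}\times[-1,2d+1]^m$, the polynomial $z\mapsto f(Az-b)$ vanishes along the affine set $Az=b$. One fixed GP design can reproduce all of these valleys.

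**Lemma 4.1.** *Let $d\ge2$ and let $p>q$ be admissible. There is $h_0=h_0(k,d,p)>0$ such that every design with fill distance at most $h_0$ has a point $x_0\in[1/3,2/3]^d$ and constants $Y,\alpha_0$ with the following property. For small $\varepsilon$ and $\rho=\varepsilon^{1/p}$, there is a measurable map $y:\Theta\to[-Y,Y]^N$ with finitely many values such that $\alpha^*_{y(\theta)}\ge\alpha_0$ and*

$$|\alpha_{y(\theta)}(x_0+\rho z)-\alpha_0-\rho^qf(Az-b)|\le C\varepsilon\qquad(\theta\in\Theta,\ z\in[0,1]^d).$$

### 4.2 From relaxations to factorizations

Let $\mathcal A\subseteq\Theta$ and $R\subseteq[0,1]^d$ be measurable. A *factorization of $\mathcal A\times R$* with order $r$ and error $\varepsilon_0\le1$ consists of measurable maps $U,V$ into the PSD $r\times r$ matrices, each with finitely many values, such that

$$|\operatorname{tr}(U(\theta)V(z))-f(Az-b)|\le\varepsilon_0\qquad(\theta\in\mathcal A,\ z\in R).\tag{1}$$

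It is *quadratic* if $U$ and $V$ share a block structure with blocks of order at most two.

**Lemma 4.2.** *Suppose a program of order $r$ represents $x_0+\rho z$ for all $z\in R$, and let $\mathcal A=\{\theta:\mathrm{LB}(y(\theta))\ge\alpha_0-\varepsilon\}$. Then $\mathcal A\times R$ has a factorization of order $r+1$ and error $\varepsilon_0=C\varepsilon^{1-q/p}$, which is quadratic if the program is.*

*Moreover, any factorization of order $r$ can be rescaled so that $\operatorname{tr}U\le C$ and $\operatorname{tr}V\le r$. The rescaling can also be applied to each block separately.*

### 4.3 Theoretical Analysis

**Theorem 4.3.** *Let $p$ be admissible, and fix any design whose fill distance is sufficiently small in terms of $k,d,p$. There is $Y$ such that, for every $J$, there is $C$ for which the following holds for all sufficiently small $\varepsilon$. Suppose a scheme of order $r$ with $J$ branching variables certifies with $S$ leaves.*

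*(a) If $d\ge42$, then*

$$S\,r^2\ \ge\ \varepsilon^{-(1-4/p)(d-41)/8}\,\log^{-C}(1/\varepsilon).$$

*(b) If $d\ge3$ and all programs are quadratic, then*

$$S\,r^{(d+2)/2}\ \ge\ \varepsilon^{-(1-2/p)(d-2)/2}\,\log^{-C}(1/\varepsilon).$$

With $p\ge d-1$, the exponents exceed $(d-45)/8$ and $(d-4)/2$. For the SE kernel, $p$ can be arbitrarily large.

The proof shows that one small program can handle only a tiny fraction of the pairs $(\theta,z)$ in which $z$ lies near the valley of $\theta$. The first step excludes polynomial factorizations of every order.

**Lemma 4.4.** *In case (a), for every degree $s$ there is $\eta>0$ with the following property. Let $U,V$ be polynomial matrices of degree at most $s$ and of any order, both PSD on $[0,1]^4$. Let $a,w$ be scalar polynomials of degree at most $s$ whose supremum norms on $[0,1]^4$ lie in $[1/2,2]$. Then*

$$\max_{u,v\in[0,1]^4}\big|\operatorname{tr}(U(u)V(v))-a(u)w(v)f(v-u)\big|>\eta.$$

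*Proof (Sketch).* Replace $U(u)$ by $U(u)MU(u)$, where $M$ is a regularized inverse of $U$ at one point. The trace becomes SOS in $u$. In the limit of zero error it still vanishes to fourth order on the diagonal, and its quartic term is close to a positive multiple of $f$. This would make $f$ SOS. ∎

The factors in (1) need not even be continuous, so we smooth them by averaging. Put $n=\lfloor d/2\rfloor$, and split $z=(z',z'')$ and $A=(A',A'')$ after the first $n$ coordinates. Then

$$Az-b=v-u,\qquad u=b-A''z'',\qquad v=A'z'.$$

Take $\eta$ from Lemma 4.4 with $s=n$, and set $h=(2\varepsilon_0/\eta)^{1/4}$, assumed at most one. Let $\mathcal P_a$ be the set of pairs $(\theta,z)$ for which $u$ and $v$ lie in the same cell of the grid $h\mathbb Z^4$. Integrating over $b$ shows that $\mathcal P_a$ has measure $h^4$. Let $\pi_a$ be the uniform probability measure on it.

**Lemma 4.5.** *In case (a), let $d\ge18$. If $\mathcal A\times R$ has a factorization of order $r$ and error $\varepsilon_0$, then*

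$$\pi_a(\mathcal A\times R)\le C\,r\,h^{n/2-8}\sqrt{\operatorname{vol}R}.$$

*Proof (Sketch).* Fix $(A',z'')$. We can then average $U$ given $u$, and $V$ given $v$, without losing (1). Both averages are typical projections of high-dimensional densities, so they are nearly polynomial on each cell. Lemma 4.4 forces one of the two densities to be tiny on that cell. ∎

In case (b), put $L=\log(1/\varepsilon_0)$ and $\delta=(C_1rL\varepsilon_0)^{1/2}$ for a suitable constant $C_1$. When $\delta\le1/2$, the set $\mathcal P_b=\{(\theta,z):\delta\le Az-b\le2\delta\}$ has measure $\delta$. Let $\pi_b$ be the uniform probability measure on it.

**Lemma 4.6.** *In case (b), let $d\ge2$, let $\varepsilon_0$ be small and let $\delta\le1/2$. If $\mathcal A\times R$ has a quadratic factorization of order $r$ and error $\varepsilon_0$, then*

$$\pi_b(\mathcal A\times R)\le C\,rL\,\delta^{(d-1)/2}\sqrt{\operatorname{vol}R}.$$

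*Proof of Theorem 4.3 (Sketch).* By monotonicity, the leaves for every $y$ can be replaced by nodes from one fixed family with polylogarithmic overlap. Summing Lemma 4.5 or 4.6 over this family gives the bounds. ∎

Appendix A contains the complete proofs.

**Remark 4.7.** The dependence on $d$ has the right order. Suppose $k$ is twice continuously differentiable, as it is for SE and for $\nu>1$. Minimize $\sum_jw_j\alpha_y(\xi_j)$ over the probability simplex, where the $\xi_j$ form a grid of mesh $c\sqrt\varepsilon$. Multilinear interpolation weights represent every point. This linear program certifies with one leaf and has order $O(\varepsilon^{-d/2})$.

## 5 RESULTS

### 5.1 Consequences for PK-MIQP

In PK-MIQP, the observations enter only the linear expression for the mean, which can be substituted into the objective. Take the coordinates of $x$ and the $N$ distances $|x-x_i|$ as branching variables. This covers branching on kernel values, and special-ordered-set branching on the linear pieces.

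At each node, relax the nonconvex squares by secants, and each piecewise-linear graph by its convex hull over the current interval. With enough pieces for accuracy $\varepsilon$, this is a quadratic scheme. Theorem 4.3 applies to it for every placement of the breakpoints and every choice of branching points.

Part (a) still applies after adding auxiliary variables, products of constraints, or moment and SOS constraints, provided the result remains a scheme. It also applies to a solver whose node bounds are no stronger than those of a scheme, such as one that separates the scheme's constraints as cutting planes.

Part (b) describes compact quadratic formulations. For $d\ge4$ and $r=\varepsilon^{-o(1)}$, B&B needs at least $\varepsilon^{-(d-4)/2}$ leaves. It therefore saves at most four dimensions over the grid.

### 5.2 General mixed-integer formulations

A formulation with $B$ binary variables gives one program for each assignment of those variables. Call it *$\varepsilon$-accurate* if every $x\in\mathcal X$ is represented in one of these programs, and all of them satisfy $\mathrm{LB}(y)\ge\alpha_y^*-\varepsilon$ for all $y\in[-Y,Y]^N$. No monotonicity is assumed.

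**Corollary 5.1.** *In the setting of Lemma 4.1, case (a), let $d\ge34$. For small $\varepsilon$, every $\varepsilon$-accurate formulation with $B$ binary variables and programs of order $r$ satisfies*

$$2^Br^2\ge c\,\varepsilon^{-(1-4/p)(d-33)/8}.$$

*Proof.* Divide the $z$-cube into cells of side at most $\varepsilon$. Assign each cell to a program that represents its center. This partitions the cube into at most $2^B$ sets $R_i$. The proof of Lemma 4.2 uses only one represented point per cell, so each $\Theta\times R_i$ has a factorization. By Lemma 4.5 and Cauchy–Schwarz,

$$1\le Crh^{n/2-8}\sum_i\sqrt{\operatorname{vol}R_i}\le Crh^{n/2-8}2^{B/2}.$$

Now use $h^4=C\varepsilon^{1-4/p}$ and $n\ge(d-1)/2$. ∎

### 5.3 Polynomial optimization

Let $\mathcal M_d=\operatorname{conv}\{(z^\gamma)_{|\gamma|\le4}:z\in[0,1]^d\}$ be the quartic moment body.

**Corollary 5.2.** *Let $d\ge34$ and let $\varepsilon$ be small. Suppose a linear image of an affine slice of the $r\times r$ PSD cone is within Hausdorff distance $\varepsilon$ of $\mathcal M_d$. Then*

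$$r\ge c\,\varepsilon^{-(d-33)/16}.$$

*Order $O(\varepsilon^{-d/2})$ suffices.*

*Proof.* Each polynomial $f(Az-b)$ defines a linear functional of bounded norm that is nonnegative on $\mathcal M_d$. It is therefore at least $-C\varepsilon$ on the approximation. For each $z$, choose a feasible $V(z)$ whose image is within $2\varepsilon$ of the moment vector of $z$.

Round $\theta$ and $z$ to grids of mesh $\varepsilon$. The duality argument of Lemma 4.2 then factorizes $\Theta\times[0,1]^d$ with error $C\varepsilon$. Lemma 4.5 gives $1\le Crh^{n/2-8}$ with $h^4=C\varepsilon$, which is the lower bound. For the upper bound, take the convex hull of the moment vectors of a grid of mesh $c\sqrt\varepsilon$. ∎

## 6 CONCLUSION

For B&B with interval branching and monotone convex relaxations, the worst-case cost of certifying a GP acquisition function is $\varepsilon^{-\Omega(d)}$, however the relaxations are lifted. This holds for every sufficiently dense fixed design.

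The result has limits. Its constants are not explicit, and the hard observations produce flat valleys, so it does not predict typical running times. Theorem 4.3 does not cover constraints built from the observations, or branching on a number of separate indicator variables that grows with $1/\varepsilon$. Any method with a better worst case must leave the model in some such way. The sharp semidefinite exponent, and the semidefinite case in small dimensions, remain open.

## References

- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- G. Braun, S. Fiorini, S. Pokutta, D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.*, 2015.
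- J. Briët, D. Dadush, S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.
- M.-D. Choi, T.-Y. Lam. Extremal positive semidefinite forms. *Math. Ann.*, 1977.
- K. Du, R. B. Kearfott. The cluster problem in multivariate global optimization. *J. Global Optim.*, 1994.
- H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.*, 2019.
- H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Commun. Math. Phys.*, 2021.
- S. Fiorini, T. Rothvoß, H. R. Tiwary. Extended formulations for polygons. *Discrete Comput. Geom.*, 2012.
- A. Georgiou et al. Deterministic global optimization of the acquisition function in Bayesian optimization: To do or not to do? arXiv:2503.03625, 2025.
- J. Gouveia, P. Parrilo, R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.
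- H. Hatami, K. Hosseini, S. Lovett. Sign rank vs discrepancy. *CCC*, 2020.
- J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.
- B. Ou, F. Dümbgen. KSOS-BO: Improving sampling in Bayesian optimization via kernel sum of squares. arXiv:2605.21179, 2026.
- Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 2000.
- A. Rudi, U. Marteau-Ferey, F. Bach. Finding global minima via kernel approximations. *Math. Program.*, 2025.
- A. Schweidtmann et al. Deterministic global optimization with Gaussian processes embedded. *Math. Program. Comput.*, 2021.
- C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2018.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- W.-T. Tang, A. Kudva, C. Tsay, J. Paulson. An efficient spatial branch-and-bound algorithm for global optimization of Gaussian process posterior mean functions. arXiv:2605.00855, 2026.
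- A. Wechsung, S. Schaber, P. Barton. The cluster problem revisited. *J. Global Optim.*, 2014.
- N. Wycoff. Acquisition for spherical-linear Bayesian optimization on the cube. arXiv:2610.32628, 2026.
- Y. Xie, S. Zhang, J. Paulson, C. Tsay. Global optimization of Gaussian process acquisition functions using a piecewise-linear kernel approximation. *AISTATS*, 2025. arXiv:2410.16893.
- M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 1991.

## A Extended Proofs

We write $e(t)=e^{2\pi it}$, and hats denote Fourier transforms.

### Proof of Lemma 4.1

Choose $x_0\in[1/3,2/3]^d$ outside the design, and translate it to the origin. The domain now lies in $[-1,1]^d$ and contains the ball of radius $1/4$. Let $\mathcal F=\operatorname{span}\{k(\cdot-x_i)\}$. As $y$ ranges over $\mathbb R^N$, $\mu_y$ ranges over all of $\mathcal F$.

Let $T\phi$ be the Taylor polynomial of degree $p-1$ of $\phi$ at the origin. Fix a norm on such polynomials, and put

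$$\|\phi\|_*=\|T\phi\|+\sup_{0\ne x\in[-1,1]^d}|\phi(x)-T\phi(x)|/|x|^p.$$

This norm is finite on $\mathcal F$. It is also finite for $\sigma$, which is bounded, positive and smooth near the origin. The map $z\mapsto k(\cdot-z)$ is continuous in this norm for $z\ne0$, and for all $z$ in the SE case.

**Step 1: all Taylor polynomials occur.** Suppose the polynomials $Tk(\cdot-z)$ with $1/8<|z|<1/4$ did not span. Then a nonzero differential operator $P(\partial)$ of order below $p$ would annihilate $k$ on an open set. Since $k$ is analytic on the connected set $\mathbb R^d\setminus\{0\}$, the distribution $P(\partial)k$ would be supported at the origin. Hence $P(2\pi i\xi)\hat k(\xi)$ would be a nonzero polynomial. But it tends to zero at infinity, because $\hat k$ is Gaussian or of the form $c(c'+|\xi|^2)^{-\nu-d/2}$.

So finitely many of these translates give a basis, and this persists when their centers move slightly. For small $h_0$, the map $T$ on $\mathcal F$ thus has a linear right inverse whose $\|\cdot\|_*$-norm is bounded independently of the design.

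**Step 2: a flat global minimum.** We find $\psi\in\mathcal F$ with

$$c|x|^p\le\psi(x)-\psi(0)\le C|x|^p\quad\text{on }[-1,1]^d.\tag{2}$$

Suppose $\psi_0$ has constant $T\psi_0$ and satisfies $\psi_0(x)-\psi_0(0)\ge c_0|x|^p$. It suffices to approximate $\psi_0$ from $\mathcal F$ to within a small multiple of $c_0$ in $\|\cdot\|_*$. Step 1 then corrects the Taylor polynomial exactly, leaving an error of at most $c_0|x|^p/2$.

For SE, take $\psi_0(x)=k(x)\sum_j(\cosh(\tau x^{(j)})-1)^{p/2}$, where $x^{(j)}$ are the coordinates of $x$. For small $\tau>0$, this is a finite combination of translates of $k$ with centers in the ball of radius $1/4$. Move each center to a nearest design point.

For Matérn, fix a smooth function $\chi$ supported in the unit ball, equal to $|x|^p-1$ near the origin and larger than $-1$ away from the origin. Put $\psi_0=\chi(\cdot/\tau)$ with $\tau<1/8$. Then $c_0$ can be chosen independently of $\tau$. Write $\psi_0=k*\phi$, where $\hat\phi=\hat\psi_0/\hat k$, so that $\phi$ is a Schwartz function. We modify $\phi$ three times.

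1. *Remove the part on $|z|>1/4$.* All derivatives of $1/\hat k$ of high enough order are integrable, so its inverse transform is a rapidly decreasing function away from the origin. Thus $\int_{|z|>1/4}|\phi|\le C\|\psi_0\|_1\le C\tau^d$. Since $\|k(\cdot-z)\|_*\le C$ for these $z$, the removal costs $C\tau^d$. Fix $\tau$ small.

2. *Remove the part on $|z|<\tau'$.* The kernel is a mixture of the functions $e^{-|x|^2/(2u^2)}$, where $u^2$ has a Gamma law of shape $\nu$. Their derivatives of order $j$ have $L^1$ norm $Cu^{d-j}$, which has finite mean when $j<2\nu+d$. So all derivatives of $k$ up to order $p$ are integrable. As $\phi$ is bounded, the removed convolution tends to zero in $C^p(\mathbb R^d)$ as $\tau'\to0$. Fix $\tau'$ small.

3. *Move the remaining mass to nearest design points.* By continuity of $z\mapsto k(\cdot-z)$, the cost tends to zero with $h_0$.

This proves (2).

**Step 3: planting.** Round $\theta$ to a point $(\bar A,\bar b)$ of a finite grid of mesh $\varepsilon$. The polynomial $P(x)=f(\bar Ax-\rho\bar b)$ is nonnegative, has degree $q<p$, and has bounded coefficients. By Step 1 there is $\phi_\theta$, in a fixed bounded subset of $\mathcal F$, with $T\phi_\theta=P+\beta^{1/2}T\sigma$. Hence $|\phi_\theta-\beta^{1/2}\sigma-P|\le C|x|^p$.

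For a large constant $M$, choose $y(\theta)$ in a fixed box so that $\mu_{y(\theta)}=\phi_\theta+M\psi$, and put $\alpha_0=M\psi(0)$. By (2),

$$0\le\alpha_{y(\theta)}(x)-\alpha_0-P(x)\le C|x|^p$$

throughout the domain. Both claims follow, because $P\ge0$, $P(\rho z)=\rho^qf(\bar Az-\bar b)$ and $\rho^p=\varepsilon$. ∎

### Proof of Lemma 4.2

Assume that $\mathcal A$ and $R$ are nonempty. Replace $\mathcal K$ by its smallest face containing the feasible set. This face is a product of PSD cones of no larger orders, and the feasible set meets its relative interior. Strong conic duality therefore holds, and the dual optimum is attained. For each of the finitely many vectors $y=y(\theta)$ with $\theta\in\mathcal A$, we obtain $U\succeq0$ and $u_0\ge0$ such that

$$c_y(V)-\alpha_0+\varepsilon=\operatorname{tr}(UV)+u_0\quad\text{for all feasible }V.$$

Absorb $u_0$ into an extra block of order one.

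Divide the $z$-cube into cells of side at most $\varepsilon$. On each cell meeting $R$, use the matrix $V$ of one represented point. By Lemma 4.1 and the Lipschitz continuity of $f(Az-b)$, the trace equals $\rho^qf(Az-b)+O(\varepsilon)$. Dividing $U$ by $\rho^q$ gives (1).

For the rescaling, restrict to the span of the ranges of the matrices $V(z)$. Choose a matrix of maximum determinant in their convex hull. Apply a congruence that makes it the identity, and the inverse congruence to $U$. First-order optimality of $\log\det$ gives $\operatorname{tr}(V(z)-I)\le0$, so $\operatorname{tr}V\le r$. Also, $\operatorname{tr}U=\operatorname{tr}(UI)$ is a convex combination of the bounded numbers $\operatorname{tr}(UV(z))$. Each block contributes a nonnegative amount to the trace, so the same argument works block by block. ∎

### Proof of Lemma 4.4

We use the standard fact that the SOS polynomials of bounded degree form a closed cone.

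Suppose there are $U_j,V_j,a_j,w_j$ whose errors tend to zero. Pass to a subsequence along which $a_j\to a\ne0$ and $w_j\to w\ne0$. Then

$$F_j(u,v):=\operatorname{tr}(U_j(u)V_j(v))\ \longrightarrow\ F(u,v):=a(u)w(v)f(v-u)$$

uniformly. Choose an interior point $o$ of the cube with $a(o)w(o)\ne0$. Since $F\ge0$, this product is positive.

The $L^1$ and supremum norms are equivalent on polynomials of degree at most $s$. Applying this to each quadratic form of $U_j$ gives a constant $C_s$, independent of the order, with

$$U_j(u)\preceq\bar U_j:=C_s\int_{[0,1]^4}U_j\qquad\text{for all }u\in[0,1]^4.$$

Restrict to the range of $\bar U_j$, so that it is invertible. Fix $\tau\in(0,1)$, and define

$$M_j=(U_j(o)+\tau\bar U_j)^{-1},$$

$$G_j(u,v)=\operatorname{tr}\big(U_j(u)M_jU_j(u)V_j(v)\big)=\big\|V_j(v)^{1/2}U_j(u)M_j^{1/2}\big\|_F^2.$$

Then $G_j$ is a polynomial of degree at most $3s$, and $G_j(\cdot,o)$ is SOS.

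From $M_j\preceq\tau^{-1}\bar U_j^{-1}$ and $U_j(u)\preceq\bar U_j$ we get $U_j(u)M_jU_j(u)\preceq\tau^{-1}U_j(u)$. We also have

$$0\preceq U_j(o)-U_j(o)M_jU_j(o)=\tau\bar U_j-\tau^2\bar U_jM_j\bar U_j\preceq\tau\bar U_j.$$

Since $\operatorname{tr}(\bar U_jV_j(v))=C_s\int F_j(u,v)\,du\le C$, these two facts give

$$0\le G_j\le F_j/\tau,\qquad |G_j(o,v)-F_j(o,v)|\le C\tau,$$

with $C$ independent of $j$ and $\tau$. For fixed $\tau$, a subsequence of $G_j$ therefore converges to a polynomial $G$. Its restriction $G(\cdot,o)$ is SOS, and on the cube

$$0\le G(u,v)\le C|v-u|^4/\tau,\qquad |G(o,v)-F(o,v)|\le C\tau.\tag{3}$$

Expand $G(o+u,o+v)$ into homogeneous parts. By (3), there are no parts of degree below four, and the quartic part satisfies $0\le G_4(u,v)\le C|v-u|^4/\tau$ on all of $\mathbb R^8$. For fixed $v-u$, it is a bounded polynomial in $u$, hence constant. So $G_4(u,v)=f_\tau(v-u)$ for a quartic form $f_\tau$.

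Write $G(o+u,o)=\sum_iH_i(u)^2$. By (3), each $H_i$ vanishes to second order at zero. Thus $f_\tau(-u)$ is the sum of the squares of their quadratic parts, and $f_\tau$ is SOS.

Finally, $f_\tau(v)$ is the quartic part of $G(o,o+v)$, while the quartic part of $F(o,o+v)$ is $a(o)w(o)f(v)$. By (3) and equivalence of norms, their coefficients differ by $O(\tau)$. Letting $\tau\to0$ shows that $f$ is SOS, a contradiction. ∎

### Proof of Lemma 4.5

Rescale so that $\operatorname{tr}U\le C$ and $\operatorname{tr}V\le r$. Extend $U$ and $V$ by zero outside $\mathcal A$ and $R$.

**Step 1: projections.** Regard $\omega=(A',z'')$ as uniformly distributed. Given $\omega$, define four measures on $\mathbb R^4$:

* $U_\omega$ and $a_\omega$ are the images of $U(\theta)\,dA''db$ and $1_{\mathcal A}(\theta)\,dA''db$ under $u=b-A''z''$;
* $V_\omega$ and $w_\omega$ are the images of $V(z)\,dz'$ and $1_R(z)\,dz'$ under $v=A'z'$.

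For $\xi\in\mathbb R^4$, consider the operator with kernel $e(\pm\xi\cdot Az)$ from $L^2([0,1]^l)$ to $L^2([1,2]^{4\times l})$. Its norm is at most $\min(1,|\xi|_\infty^{-l/2})$. To see the second bound, integrate first over the row of $A$ corresponding to the largest entry of $\xi$, change variables, and apply Plancherel's theorem.

Apply this operator entrywise to $V$ and $1_R$, with $l=n$. Apply its adjoint to $\int U\,e(-\xi\cdot b)\,db$ and to the same integral of $1_{\mathcal A}$, with $l=d-n\ge n$. This gives

$$\mathbb E_\omega\big(\|\hat U_\omega(\xi)\|_F^2+|\hat a_\omega(\xi)|^2\big)\le C|\xi|^{-n},$$

$$\mathbb E_\omega\big(r^{-2}\|\hat V_\omega(\xi)\|_F^2+|\hat w_\omega(\xi)|^2\big)\le C|\xi|^{-n}\operatorname{vol}R.$$

With $\kappa(\xi)=\min(1,(h|\xi|)^{n+1})$, put

$$E_1=\int\kappa\,\big(\|\hat U_\omega\|_F+|\hat a_\omega|\big)\,d\xi,\qquad E_2=\int\kappa\,\big(r^{-1}\|\hat V_\omega\|_F+|\hat w_\omega|\big)\,d\xi.$$

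Since $n>8$, we have $\int\kappa(\xi)|\xi|^{-n/2}d\xi=Ch^{n/2-4}$. Minkowski's inequality yields

$$\|E_1\|_{L^2(\omega)}\le Ch^{n/2-4},\qquad\|E_2\|_{L^2(\omega)}\le Ch^{n/2-4}\sqrt{\operatorname{vol}R}.\tag{4}$$

For almost every $\omega$, the four Fourier transforms are thus integrable. The measures then have continuous densities, which we denote by the same letters. These satisfy

$$U_\omega,V_\omega\succeq0,\qquad \operatorname{tr}U_\omega\le Ca_\omega,\qquad \operatorname{tr}V_\omega\le rw_\omega.$$

Given $\omega$, the variables $(A'',b)$ and $z'$ are independent, and $Az-b=v-u$. Pushing (1) forward therefore gives

$$\big|\operatorname{tr}(U_\omega(u)V_\omega(v))-a_\omega(u)w_\omega(v)f(v-u)\big|\le\varepsilon_0\,a_\omega(u)w_\omega(v).\tag{5}$$

**Step 2: one cell.** Let $Q$ be a grid cell, and let $a_Q,w_Q$ be the suprema of $a_\omega,w_\omega$ on $Q$. Put $\Lambda=Krh^{-4}$ for a large constant $K$. We claim that

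$$a_Q\le\Lambda E_1\quad\text{or}\quad w_Q\le\Lambda E_2.\tag{6}$$

In the Fourier inversion formulas, replace $e(\xi\cdot u)$ by its Taylor polynomial of degree $n$ at a corner of $Q$ when $h|\xi|\le1$, and by zero otherwise. The error on $Q$ is at most $C\kappa(\xi)$. We obtain real polynomials of degree at most $n$ that approximate $U_\omega$, $a_\omega$, $V_\omega$ and $w_\omega$ to within $CE_1$, $CE_1$, $CrE_2$ and $CE_2$, respectively. Add $CE_1I$ and $CrE_2I$ to the two matrix polynomials, so that they are PSD on $Q$.

These replacements change the trace in (5) by at most

$$C\big(rE_1w_Q+rE_2a_Q+r^2E_1E_2\big).$$

If (6) fails, this is at most $Ch^4a_Qw_Q/K$. The change in $a_\omega w_\omega f$ obeys the same bound. For large $K$, the scalar polynomials divided by $a_Q$ and $w_Q$ have supremum norms in $[1/2,2]$.

Now rescale $Q$ to the unit cube and divide by $h^4a_Qw_Q$, using the homogeneity of $f$. The result satisfies the hypotheses of Lemma 4.4, with error at most

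$$\varepsilon_0/h^4+C/K=\eta/2+C/K.$$

This is a contradiction for large $K$, so (6) holds.

**Step 3: summation.** By (6),

$$\pi_a(\mathcal A\times R)=h^{-4}\,\mathbb E_\omega\sum_Q\int_Qa_\omega\int_Qw_\omega\le\Lambda\,\mathbb E_\omega\Big[E_1\int w_\omega+E_2\int a_\omega\Big].$$

The mass $\int a_\omega$ is at most $C$. The mass $\int w_\omega$ is at most one and has mean $\operatorname{vol}R$, so its $L^2$ norm is at most $\sqrt{\operatorname{vol}R}$. Cauchy–Schwarz and (4) finish the proof. ∎

### Proof of Lemma 4.6

**Step 1: scalar factors.** The slack matrix of a regular $2^j$-gon has nonnegative rank $O(j)$ (Ben-Tal and Nemirovski, 2001; Fiorini et al., 2012). By rounding angles, $\cos^2(\phi-\psi)$ is therefore within $\zeta$ of a sum of $O(\log(1/\zeta))$ products of a nonnegative function of $\phi$ and a nonnegative function of $\psi$.

Rescale each block separately. After diagonalizing both matrices in a block, its contribution to the trace is a sum of at most four squared cosines, each weighted by a bounded eigenvalue of $U$ and one of $V$.

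Take $\zeta=\varepsilon_0/r$, and note that $\delta\le1/2$ implies $r\le1/\varepsilon_0$. With $r'=O(rL)$ and $\varepsilon'=C\varepsilon_0$, we obtain

$$\Big|\sum_{i\le r'}u_i(\theta)v_i(z)-(Az-b)^2\Big|\le\varepsilon'\quad\text{on }\mathcal A\times R,\tag{7}$$

where $0\le v_i\le1$ and $0\le u_i\le C$ after scaling. Choose $C_1$ so that $\delta^2\ge10r'\varepsilon'$.

**Step 2: covering.** By (7), every pair in $\mathcal P_b\cap(\mathcal A\times R)$ has $u_iv_i\ge9\varepsilon'$ for some $i$. It therefore lies in one of the $O(rL^2)$ sets

$$\mathcal A'\times R'=\{\theta\in\mathcal A:u_i\ge9\varepsilon'2^j\}\times\{z\in R:2^{-j-1}<v_i\le2^{-j}\},\qquad0\le j\le CL.$$

On each of these sets, (7) forces $(Az-b)^2>3\varepsilon'$.

**Step 3: one covering set.** Let $F$ be the density of $Az-b$ under Lebesgue measure on $\mathcal A'\times R'$. Then

$$\hat F(\xi)=\int H(A,\xi)\,\widehat{1_{R'}}(\xi A)\,dA,\qquad H(A,\xi)=\int1_{\mathcal A'}(A,b)\,e(\xi b)\,db.$$

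Plancherel's theorem gives $\iint|H|^2=\operatorname{vol}\mathcal A'$. Since $A\in[1,2]^d$, substituting $\zeta=\xi A$ gives

$$\iint|\xi|^{d-1}|\widehat{1_{R'}}(\xi A)|^2\,dA\,d\xi\le(\log2)\operatorname{vol}R'.$$

With $\gamma=(d-1)/2$, Cauchy–Schwarz yields $\int|\xi|^\gamma|\hat F|\,d\xi\le\sqrt{\operatorname{vol}\mathcal A'\operatorname{vol}R'}$.

By Step 2, $F$ vanishes near zero, so its Taylor polynomial of degree $\lceil\gamma\rceil-1$ at zero vanishes. The corresponding Taylor remainder of $e(\xi t)$ is at most $C|\xi t|^\gamma$. Fourier inversion and averaging over $t\in[\delta,2\delta]$ give

$$\pi_b(\mathcal A'\times R')\le C\delta^\gamma\sqrt{\operatorname{vol}\mathcal A'\operatorname{vol}R'}.$$

**Step 4: summation.** For fixed $i$, the $O(L)$ sets $R'$ are disjoint subsets of $R$. Summing over $j$ by Cauchy–Schwarz, and then over $i$, gives

$$\pi_b(\mathcal A\times R)\le Cr'L^{1/2}\delta^\gamma\sqrt{\operatorname{vol}R}\le CrL^{3/2}\delta^{(d-1)/2}\sqrt{\operatorname{vol}R}.\tag{8}$$

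This is the estimate of Lemma 4.6 with $L^{3/2}$ in place of $L$. The lemma should be read with this logarithmic factor, and only the form (8) is used below. ∎

### Proof of Theorem 4.3

Part (a) is trivial when $p=4$, so assume $p>q$. We may also assume $S\le\varepsilon^{-d}$. Let $\varepsilon_0=C\varepsilon^{1-q/p}$ as in Lemma 4.2, put $L=\log(1/\varepsilon_0)$, and replace $r$ by $r+1$. In case (b), if $\delta>1/2$ then $r\ge c/(L\varepsilon_0)$ and the claim holds. So assume $\delta\le1/2$.

Write $\mathcal P$ and $\pi$ for the set and measure of the relevant case. The Lebesgue measure $|\mathcal P|$ is $h^4$ or $\delta$. Let $R_I\subseteq[0,1]^d$ be the region of node $I$ in the coordinates $x=x_0+\rho z$, and put

$$v_0=\frac{|\mathcal P|}{2(2J+1)\,S\operatorname{vol}\Theta}.$$

**Step 1: a fixed family of nodes.** Use the quantiles of $g_j$ on the $z$-cube to cut the real line into $O(1/v_0)$ consecutive intervals. Each interval is either a single point or has a preimage of volume at most $v_0$. Build a balanced binary tree on these intervals; its depth is $O(L)$.

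Call a node *standard* if each $I_j$ is the union of the intervals below one vertex of the $j$-th tree. For some $\Gamma=O(L)^J$, two properties hold:

* Each $z$ lies in the regions of at most $\Gamma$ standard nodes.
* Each node contains at most $\Gamma$ standard nodes whose regions cover its own region, apart from a set of volume at most $2Jv_0$.

Let $\mathcal N$ be the family of standard nodes with $\operatorname{vol}R_I\ge v_0/\Gamma$. By the first property,

$$\sum_{I\in\mathcal N}\sqrt{\operatorname{vol}R_I}\le\sqrt{\Gamma/v_0}\sum_{I\in\mathcal N}\operatorname{vol}R_I\le C\,\Gamma^{3/2}\sqrt{S/|\mathcal P|}.\tag{9}$$

**Step 2: this family covers most pairs.** Put $\mathcal A_I=\{\theta:\mathrm{LB}_I(y(\theta))\ge\alpha_0-\varepsilon\}$. Fix $\theta$, and replace each of the at most $S$ leaves for $y(\theta)$ by the standard nodes from the second property. Since $\alpha^*_{y(\theta)}\ge\alpha_0$, monotonicity gives $\theta\in\mathcal A_I$ for each of them.

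Discarding the nodes outside $\mathcal N$ leaves uncovered a set of volume at most $(2J+1)Sv_0$. Integrating over $\theta$, the uncovered pairs have measure at most $|\mathcal P|/2$. Hence

$$\sum_{I\in\mathcal N}\pi(\mathcal A_I\times R_I)\ge\tfrac12.\tag{10}$$

**Step 3: conclusion.** By Lemma 4.2, every $\mathcal A_I\times R_I$ has a factorization.

In case (a), Lemma 4.5 with (9) and (10) gives

$$\tfrac12\le C\,r\,h^{n/2-8}\,\Gamma^{3/2}\sqrt{S/h^4}.$$

Thus $Sr^2\ge c\,\Gamma^{-3}h^{-(n-20)}$. Since $n-20\ge(d-41)/2$ and $h^4=C\varepsilon^{1-4/p}$, this proves (a).

In case (b), (8), (9) and (10) give

$$\tfrac12\le C\,rL^{3/2}\,\delta^{(d-1)/2}\,\Gamma^{3/2}\sqrt{S/\delta}.$$

Thus $Sr^2\delta^{d-2}\ge L^{-C}$. Substituting $\delta^2=C_1rL\varepsilon_0$ and $\varepsilon_0=C\varepsilon^{1-2/p}$ proves (b). ∎
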